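# Balanced Queries for Active Learning: Beyond the Nuclear Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner can choose its queries by minimizing a generalization bound. Viering, Krijthe and Loog proposed the Nuclear Discrepancy for this purpose, and proved an average-case bound under the assumption that the error vector of the model is uniformly distributed. We remove this assumption and determine, for every kernel spectrum, the minimax value of the Nuclear Discrepancy after $m$ queries. This value limits all deterministic non-adaptive learners. We then give a randomized learner that passes the limit. Its expected absolute generalization gap is $O(\sigma^2\sum_i\min\{\mu_i,1/m\})$, where $\mu_i$ are the kernel eigenvalues and $\sigma^2$ bounds the second moment of the target. The bound holds for the trained model, for every budget and for every regularization parameter, and it is minimax optimal up to a factor depending only on that parameter. For a fixed target and fixed regularization the rate is $1/m$ in every dimension, while each deterministic non-adaptive learner can be forced to $1/\sqrt m$.

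## 1. Introduction

When labels are costly and unlabeled objects are plentiful, a learner should choose with care which objects to have labeled. One approach is to bound the gap between the loss on the whole pool and the loss on the labeled set, and to query so that this bound is small.

Viering, Krijthe and Loog [1] studied this approach for kernel regularized least squares. They expressed the Discrepancy [3] and the Maximum Mean Discrepancy (MMD) [4] through the spectral and Frobenius norms of one matrix $M$, and proposed its nuclear norm as a third objective. Their main result [1, Theorem 6] assumes that the difference $u=h-f$ between model and target is uniform on a ball of radius $2\Lambda$. Its proof gives

$$\mathbb E\,|L_{\hat P}(h,f)-L_{\hat Q}(h,f)|\le \tfrac43\Lambda^2\|M\|_1. \tag{1}$$

The journal version [2] develops this average-case analysis for batch queries. Uniformity generally fails for a trained model, as [1] points out. Moreover, (1) says neither how small $\|M\|_1$ can be made nor whether another learner can do better. We settle both questions in the minimax sense.

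The closest later work uses vector balancing. Kernel thinning [5] and low-rank thinning [6] select equally weighted subsets with small MMD. Supervised kernel thinning [7] treats ridge regression, but uses the labels of the whole pool to select the subset. The Schatten-norm discrepancy bounds of [8] concern exponents of at least two, which excludes the nuclear norm. Our learner is assembled from known balancing tools, credited in Section 4. What we add are the bounds for the trained model, the spectral rates, and the matching lower bounds.

In Section 3 we prove the Nuclear Discrepancy bound for the trained model (contribution 1) and give lower bounds on all three objectives (contribution 2). In Section 4 we introduce the balanced learner and state the main theorem, an optimal probabilistic generalization bound (contribution 3). The same learner attains the lower bounds of Section 3 (contribution 4) and reduces the misspecification term in the agnostic setting (contribution 5). Section 5 compares the rates, and Sections 6 and 7 discuss and conclude. The supplement contains all proofs. We begin with the notation.

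## 2. Setting and Notation

The pool $\hat P$ consists of $n\ge2$ objects $x_1,\dots,x_n$, with repetitions allowed. The kernel satisfies $K(x_j,x_j)\le1$. Only the component of a function in the span of the pool matters, so we represent objects by feature vectors $\phi_j\in\mathbb R^d$ and write $h(x_j)=h^T\phi_j$. The hypothesis set is $H=\{h:\|h\|\le\Lambda\}$.

The learner queries a set $\hat Q$ of $m$ indices. It is *non-adaptive* if it does so without using labels. The model $h$ minimizes $L_{\hat Q}(h,f)+\lambda\|h\|^2$, where $\lambda>0$ and $L$ is the mean squared error. We study the gap

$$G=L_{\hat P}(h,f)-L_{\hat Q}(h,f).$$

Define

$$\Sigma=\frac1n\sum_{j=1}^n\phi_j\phi_j^T,\qquad \Sigma_{\hat Q}=\frac1m\sum_{j\in\hat Q}\phi_j\phi_j^T,\qquad M=\Sigma-\Sigma_{\hat Q}.$$

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the nuclear, Frobenius and spectral norms. Up to the factor $4\Lambda^2$, these norms of $M$ are the Nuclear Discrepancy, the MMD with kernel $K^2$, and the Discrepancy [1].

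Except in Theorem 7, the labels are $f^T\phi_j$ for some $f\in\mathbb R^d$. A **$\sigma$-prior** is a distribution of $f$, independent of the learner's random choices, with $\mathbb E ff^T\preceq\sigma^2I$. Examples are the Gaussian process prior ($\sigma=1$), the uniform distribution on $H$ ($\sigma^2=\Lambda^2/(d+2)$), and any fixed target ($\sigma=\|f\|$).

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$ and put $a_i=m\mu_i$. The rates are expressed through

$$N=\sum_i\min\{1,a_i\},\qquad \Psi=\sum_i\min\{\sqrt i,\sqrt{a_i},a_i\},\qquad \Phi^2=\sum_i\min\{i,a_i\}.$$

Always $N\le\Psi$.

For lower bounds we fix a *profile*: numbers $\mu_1\ge\dots\ge\mu_d>0$ with sum one. The class $\mathcal P(\mu)$ contains all pools of size at least $m$ whose $i$th eigenvalue is at most $\mu_i$ for every $i$ (and zero for $i>d$). The quantities $N,\Psi,\Phi$ are then computed from the profile. They are monotone in the eigenvalues, so our upper bounds hold throughout $\mathcal P(\mu)$.

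Finally, $\kappa=(\lambda/(1+\lambda))^2$, and $c,C>0$ denote absolute constants.

## 3. Theoretical Analysis of Existing Bounds

**Nuclear Discrepancy Bound for the Trained Model.** An elementary argument replaces the assumption on $h-f$ by a moment condition on $f$.

**Theorem 1 (Nuclear Discrepancy bound without uniformity).** *For every pool, every fixed $\hat Q$ and every $\lambda>0$,*

$$\kappa\,\sigma^2\|M\|_1\le\max_{\sigma\text{-priors}}\mathbb E|G|\le\sigma^2\|M\|_1.$$

For a fixed labeled set, the Nuclear Discrepancy is therefore the right average-case objective. Any distribution on $H$ is a $\Lambda$-prior, so (1) holds for the trained model with constant $1$. A more spread-out prior gives a smaller constant.

**Limits of the Three Objectives.** Next we ask how small the objectives can be made.

**Theorem 2 (Lower bounds on the objectives).** *Fix a profile and a budget $m$. For each of the following inequalities there is a pool in $\mathcal P(\mu)$ on which it holds for every $\hat Q$ of size $m$:*

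$$\|M\|_1\ge c\,\frac{\Psi}{m},\qquad \|M\|_2\ge c\,\frac{\Phi}{m},\qquad \|M\|_\infty\ge c\,\frac{\sqrt N}{m}.$$

*For the last inequality we assume $N\le m\mu_1$.*

**Corollary 1.** *Consider any deterministic non-adaptive learner.*

*(a) For every profile and $m$, some pool in $\mathcal P(\mu)$ and some $\sigma$-prior give $\mathbb E|G|\ge c\kappa\sigma^2\Psi/m$.*

*(b) For every $m\ge2$, some pool and some target with $\|f\|=1$ give $|G|\ge c\kappa/\sqrt m$.*

This covers the three learners of [1] with any fixed rule for ties. It would still cover them if they minimized their objectives exactly.

## 4. Balanced Queries

The priors in Corollary 1 are aligned with the error of the chosen set. A randomized learner can prevent this alignment, provided that its own fluctuations are small.

**The Balanced Learner.** Let $\delta_j$ be the $j$th basis vector of $\mathbb R^n$, and put $\xi_j=(\phi_j\phi_j^T,\delta_j)\in\mathbb R^{d\times d}\oplus\mathbb R^n$. Start with a uniformly random order $\pi$ of the pool, and repeat the following round $\lceil\log_2n\rceil$ times.

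1. For $t\le\lfloor n/2\rfloor$, form $v_t=\frac12(\xi_{\pi(2t-1)}-\xi_{\pi(2t)})$.
2. Draw signs $\varepsilon_t$ for these vectors as in Fact 1 of the supplement.
3. The winner of pair $t$ is $\pi(2t-1)$ if $\varepsilon_t=1$, and $\pi(2t)$ otherwise. In the new order, the winner takes position $t$ and the loser position $n+1-t$. An unpaired object takes the middle position.

The learner queries in the final order. It needs neither the labels nor $m$, $\lambda$ or $\sigma$. The $\xi_j$ have Gram matrix $(K(x_j,x_l)^2)_{j,l}+I$. One Cholesky factorization gives them coordinates in $\mathbb R^n$, so the total cost is $O(n^3)$ real arithmetic operations.

Signs with the required property are due to Kulkarni, Reis and Rothvoss [9], and the fast algorithm to Aden-Ali [10]. Turning signs into an order goes back to Chobanyan and was used for herding in [11]. A paired version appears in [12], and an online reduction in [13]. Appending $\delta_j$ to control variances follows [14].

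**Theorem 3 (Balance at every budget).** *Let $\hat Q$ be the first $m$ queries and $z=\mathbf 1_{\hat Q}-\frac mn\mathbf 1$. For all $b\in\mathbb R^n$ and $B\in\mathbb R^{d\times d}$,*

$$\text{(i) }\ \mathbb Ez=0,\qquad \text{(ii) }\ \mathbb E(b^Tz)^2\le36\frac mn\|b\|^2,\qquad \text{(iii) }\ \mathbb Ee^{\langle B,mM\rangle}\le e^{13\|B\|_2^2/2}.$$

**Generalization Bound.** Theorem 3 controls the loss of a fixed function, whereas the trained model depends on $\hat Q$. The main theorem accounts for this dependence. Let $D(t)=\sum_i\mu_i/(\mu_i+t)$, and let $\min\{\Sigma,t\}$ denote $\Sigma$ with its eigenvalues capped at $t$.

**Theorem 4 (Probabilistic generalization bound).** *For every pool, every $1\le m\le n$, every $\lambda>0$ and every $\sigma$-prior, the balanced learner satisfies*

$$\mathbb E|G|\le C\,\mathbb E\big[f^T\min\{\Sigma,\tfrac1m\}f\big]+C\sigma^2\,\frac{D(\max\{\lambda,1/m\})}{m}. \tag{2}$$

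*In particular,*

$$\mathbb E\,|L_{\hat P}(h,f)-L_{\hat Q}(h,f)|\le C\sigma^2\sum_i\min\Big\{\mu_i,\frac1m\Big\}=C\sigma^2\frac Nm. \tag{3}$$

**Corollary 2.** *For every pool and every fixed target $f$, the balanced learner satisfies $\mathbb E|G|\le C(1+1/\lambda)\|f\|^2/m$.*

Compared with Corollary 1, the rate $\Psi/m$ becomes $N/m$, and the rate $1/\sqrt m$ becomes $1/m$. The next theorem shows that (3) is optimal and that random sampling does not achieve it in general.

**Theorem 5 (Optimality).** *Fix a profile, a budget $m$ and $\lambda>0$.*

*(a) There are a pool in $\mathcal P(\mu)$ and a $\sigma$-prior for which every learner, even a randomized and adaptive one, has $\mathbb E|G|\ge c\kappa\sigma^2N/m$.*

*(b) Let $U=\sum_i\min\{\sqrt{a_i},a_i\}$. For uniform random sampling, the supremum of $\mathbb E|G|$ over $\mathcal P(\mu)$ and all $\sigma$-priors lies between $c\kappa\sigma^2U/m$ and $C\sigma^2U/m$.*

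**The Three Objectives Revisited.** The balanced learner also attains all three rates of Theorem 2.

**Theorem 6 (Upper bounds on the objectives).** *For every pool and every $m$, the balanced learner satisfies*

$$\mathbb E\|M\|_1\le C\frac{\Psi}{m},\qquad \mathbb E\|M\|_2\le C\frac{\Phi}{m},\qquad \mathbb E\|M\|_\infty\le C\frac{\sqrt N}{m}.$$

Together, Theorems 2 and 6 give, up to absolute constants and for every profile,

$$\sup_{\hat P\in\mathcal P(\mu)}\ \min_{|\hat Q|=m}\|M\|_1\asymp\sum_i\min\Big\{\frac{\sqrt i}{m},\sqrt{\frac{\mu_i}{m}},\mu_i\Big\}.$$

**Agnostic Setting.** The misspecification term in [1, Theorem 7] does not decrease with $m$. For the balanced learner it does.

**Theorem 7 (Agnostic bound).** *Let $y_j=f(x_j)$ be arbitrary fixed labels with $|y_j|\le f_{\max}$, and let $\Lambda=f_{\max}/\sqrt\lambda$. Put $\eta=\min_{\tilde f\in H}\max_j|\tilde f(x_j)-y_j|$. The balanced learner satisfies*

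$$\mathbb E|G|\le C\Big(1+\frac1\lambda\Big)\frac{\Lambda^2}{m}+\frac{18\,\eta f_{\max}}{\sqrt m}.$$

## 5. Comparison of the Rates

The table gives the order of the worst-case value of $\mathbb E|G|/\sigma^2$ for fixed $\lambda$. Its columns evaluate $U/m$, $\Psi/m$ and $N/m$. Every entry is both an upper and a lower bound. The middle column is attained by exact minimization of the Nuclear Discrepancy. In the last three rows $d\ge m\ge2$, and constants may depend on $\alpha$.

| Profile | Random sampling | Best deterministic non-adaptive | Balanced |
|---|---|---|---|
| $\mu_i=1/d$, $m\ge d^2$ | $\sqrt{d/m}$ | $d^{3/2}/m$ | $d/m$ |
| $\mu_i\propto i^{-2}$ | $m^{-1/2}\log m$ | $m^{-1/2}\log m$ | $m^{-1/2}$ |
| $\mu_i\propto i^{-\alpha}$, $\alpha>2$ | $m^{-1/2}$ | $m^{-1+3/(2\alpha+2)}$ | $m^{-1+1/\alpha}$ |
| $\mu_i\propto e^{-i}$ | $m^{-1/2}$ | $(\log m)^{3/2}/m$ | $(\log m)/m$ |

## 6. Discussion

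Our results concern the absolute gap, as (1) does. In the signed mean $\mathbb EG$, errors from different draws of $\hat Q$ cancel. The proof of Theorem 4 shows that even random sampling has $|\mathbb EG|\le C\sigma^2N/m$. Balancing is what makes the gap small for a typical single draw.

The lower bounds are worst-case statements over pools with a given spectral bound, so a particular pool or kernel may be easier. The lower bounds on the gap carry the factor $\kappa$, and we do not determine the optimal dependence on $\lambda$ as $\lambda\to0$.

We keep the equally weighted training rule of [1]. Methods that reweight the labeled objects solve a different problem. We have not tested the balanced learner empirically.

## 7. Conclusion

For fixed regularization, the Nuclear Discrepancy is the right average-case objective for deterministic non-adaptive learners, and its minimax value is of order $\Psi/m$. Balanced random queries improve the generalization bound to $N/m$. They do so for the trained model and at every budget, and no learner has a better minimax rate.

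---

# Supplementary Material

## A. Background Theory

### A.1 Cited Results

**Fact 1** ([10, Theorem 1 and Eq. (5)]). *Given $v_1,\dots,v_\ell\in\mathbb R^p$ of norm at most one, one can draw signs $\varepsilon_t\in\{\pm1\}$ in time $O(p\ell)$ such that, for every $s\le\ell$ and $\theta\in\mathbb R^p$,*

$$\mathbb E\exp\Big\langle\theta,\sum_{t\le s}\varepsilon_tv_t\Big\rangle\le e^{9\|\theta\|^2/2}.$$

With a larger constant and without the running time, this also follows from [9, Theorem 1] after a global random sign flip.

**Fact 2** (Urysohn's inequality). *For a convex body $\mathcal K\subset\mathbb R^p$, the Euclidean unit ball $\mathcal B$ and a standard Gaussian vector $\Gamma$,*

$$\Big(\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal B}\Big)^{1/p}\le\frac{\mathbb E\max_{x\in\mathcal K}\langle x,\Gamma\rangle}{\mathbb E\|\Gamma\|}.$$

**Fact 3** ([15, Chapters 4 and 7]). *A $q\times q$ standard Gaussian matrix has expected spectral norm at most $2\sqrt q$. There is a set of at most $9^k$ unit vectors $x\in\mathbb R^k$ such that $\|X\|_\infty\le2\max_x|x^TXx|$ for every symmetric $k\times k$ matrix $X$.*

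### A.2 The Gap as a Quadratic Form

We use the scaled quantities

$$S=m\Sigma,\qquad S_{\hat Q}=m\Sigma_{\hat Q},\qquad \gamma=m\lambda,\qquad \Delta=mM=-\sum_jz_j\phi_j\phi_j^T.$$

In the realizable setting $h=(S_{\hat Q}+\gamma I)^{-1}S_{\hat Q}f$. Hence $h-f=-Af$ with $A=\gamma(S_{\hat Q}+\gamma I)^{-1}$, and

$$mG=f^TA\Delta Af,\qquad \sqrt\kappa\,I\preceq A\preceq I. \tag{4}$$

For any fixed matrix $B$, not necessarily symmetric, and any $\sigma$-prior,

$$\mathbb E|f^TBf|\le\sigma^2\|B\|_1. \tag{5}$$

To see this, expand $B$ in its singular value decomposition and use $\mathbb E|f^Tu|\,|f^Tv|\le\sigma^2$ for unit vectors $u,v$.

Let $e_i$ be an orthonormal eigenbasis of $S$, with eigenvalues $a_i$. Put $k=\#\{i:a_i\ge1\}$ and $T=\sum_{i>k}a_i$, so that $N=k+T$. Let $\Pi$ project onto $e_1,\dots,e_k$, and let $\Pi^\perp=I-\Pi$. In the lower bounds, $a_i,k,T$ come from the profile and $e_i$ is the standard basis.

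## B. Proofs

### B.1 Proof of Theorem 1

By (4) and (5), $\mathbb E|G|\le\sigma^2\|AMA\|_1$. Equality holds when $f$ is $\sigma\sqrt d$ times a uniformly chosen vector from an orthonormal eigenbasis of $AMA$, which is a $\sigma$-prior. The bounds on $A$ in (4) give $\kappa\|M\|_1\le\|AMA\|_1\le\|M\|_1$. ∎

### B.2 Proof of Theorem 2

#### B.2.1 A Matrix Far from All Integer Matrices

The following is a volume argument of the kind introduced in [16].

**Lemma 1.** *For every $q\ge1$ there is $\Theta\in[0,1]^{q\times q}$ with $\|\Theta-Z\|_1\ge q^{3/2}/11$ for all integer matrices $Z$.*

*Proof.* Let $\rho=\max_\Theta\min_Z\|\Theta-Z\|_1$, and let $\mathcal K$ be the unit ball of the nuclear norm. The integer translates of $\rho\mathcal K$ cover $\mathbb R^{q\times q}$, so $\rho\,(\operatorname{vol}\mathcal K)^{1/q^2}\ge1$.

The support function of $\mathcal K$ is the spectral norm. Also $(\operatorname{vol}\mathcal B)^{1/q^2}\le\sqrt{2\pi e}/q$, and $\mathbb E\|\Gamma\|_2\ge q^{-1}\sum_{i,l}\mathbb E|\Gamma_{il}|=q\sqrt{2/\pi}$. Facts 2 and 3 give

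$$(\operatorname{vol}\mathcal K)^{1/q^2}\le2\pi\sqrt e\,q^{-3/2}<11\,q^{-3/2}.\qquad∎$$

#### B.2.2 Specifying Pools

We use the linear kernel. A pool is specified by vectors $v_l$ of norm at most one and masses $t_l\ge0$ with $\sum_lt_l\le m$. A fraction $t_l/m$ of the pool equals $v_l$, and the remaining objects are zero. If $\hat Q$ contains $p_l$ copies of $v_l$, then

$$S=\sum_lt_lv_lv_l^T,\qquad \Delta=\sum_l(t_l-p_l)v_lv_l^T.$$

The pool lies in $\mathcal P(\mu)$ if $S\preceq\operatorname{diag}(a_i)$. For unit vectors $v_l$, taking traces shows that this condition also implies $\sum_lt_l\le m$.

Irrational masses are replaced by slightly smaller rationals. In Pool III they are replaced by nearby rationals with the same sum. This changes $\Delta$ by an arbitrarily small amount, uniformly in the counts $p_l$, and so affects only the constant $c$.

**Pool I.** Take $v_i=e_i$ and $t_i=\frac12\min\{1,a_i\}$. Then $\Delta$ is diagonal, and $|t_i-p_i|\ge t_i$ because $t_i\le\frac12$. With $k'=\#\{i:a_i>\frac12\}\ge k$ we obtain

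$$\|\Delta\|_1\ge N/2,\qquad \|\Delta\|_2^2\ge k'/16,\qquad \|\Delta\|_\infty\ge\tfrac12\min\{1,a_1\}. \tag{6}$$

#### B.2.3 The Nuclear Norm

**Pool II.** A *block of order $q$* consists of two disjoint index sets $J,J'$ of size $q$, all of whose indices have $a_i\ge q$. For $i\in J$ and $l\in J'$, it contains the vector $(e_i+e_l)/\sqrt2$ with mass $\Theta_{il}$, where $\Theta$ is given by Lemma 1. We have

$$\tfrac12(e_i+e_l)(e_i+e_l)^T\preceq e_ie_i^T+e_le_l^T, \tag{7}$$

so the block contributes at most $qI$ to $S$ on its own coordinates.

The $J\times J'$ submatrix of $\Delta$ is $\frac12(\Theta-Z)$ for an integer matrix $Z$. Its nuclear norm is at least $q^{3/2}/22$. Since its rank is at most $q$, its squared Frobenius norm is at least $q^2/484$.

Let $E_s=\{2^s,\dots,2^{s+1}-1\}$. For each $s\ge1$ with $2^{s+1}\le k$, let $q_s\ge1$ be the largest power of two not exceeding $\min\{2^{s-1},a_{2^{s+1}}\}$. Partition $E_s$ into $2^{s-1}/q_s$ blocks of order $q_s$. The resulting pool has $S\preceq\operatorname{diag}(a_i)$. Since $\Delta$ is block diagonal,

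$$\|\Delta\|_1\ge\frac1{22}\sum_s2^{s-1}\sqrt{q_s},\qquad \|\Delta\|_2^2\ge\frac1{484}\sum_s2^{s-1}q_s.$$

Every $i$ with $4\le i\le k$ lies in $E_{s+1}$ for one of these $s$. For such $i$,

$$b_i:=\min\{i,a_i\}\le8\min\{2^{s-1},a_{2^{s+1}}\}\le16q_s.$$

As $|E_{s+1}|=2^{s+1}$, it follows that

$$\|\Delta\|_1\ge c\sum_{4\le i\le k}\sqrt{b_i},\qquad \|\Delta\|_2^2\ge c\sum_{4\le i\le k}b_i. \tag{8}$$

Finally, $\Psi\le\sum_{4\le i\le k}\sqrt{b_i}+\sqrt3\,N$. By (6) and (8), Pool I or Pool II has $\|\Delta\|_1\ge c\Psi$ for every $\hat Q$.

#### B.2.4 The Frobenius Norm

Put $T'=\sum_{i>k'}a_i$. Then $\Phi^2\le\sum_{4\le i\le k}b_i+3k'+T'$. By (6) and (8), it remains to find a pool with $\|\Delta\|_2^2\ge cT'$ when $T'>k'$.

**Pool III.** Take $v_i=e_i/\sqrt2$ and $t_i=a_i$. There are no zero objects, so $\sum_i(p_i-a_i)=0$. Also $4\|\Delta\|_2^2=\sum_i(p_i-a_i)^2$.

For $i>k'$ we have $a_i\le\frac12$ and hence $(p_i-a_i)^2\ge p_i/4$. If $\sum_{i>k'}p_i\ge T'/2$, the sum of squares is therefore at least $T'/8$.

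Otherwise $k'\ge1$ and $\sum_{i\le k'}(p_i-a_i)\ge T'/2$. By Cauchy–Schwarz, the sum of squares is then at least $T'^2/(4k')\ge T'/4$.

#### B.2.5 The Spectral Norm

Assume $N\le a_1$. Then $a_1\ge1$, since otherwise $N=m>a_1$. If $N<2$, Pool I suffices by (6). Suppose $N\ge2$.

**Pool IV.** For $l\ge2$ take $v_l=(e_1+e_l)/\sqrt2$ and $t_l=\frac12\min\{1,a_l\}$. The total mass $t=(N-1)/2$ satisfies $\frac12\le t\le a_1$. By (7), $S\preceq\operatorname{diag}(a_i)$.

Let $p=\sum_lp_l$. The first column of $2\Delta$ has squared norm

$$(t-p)^2+\sum_l(t_l-p_l)^2\ge(t-p)^2+\frac p4\ge\frac t8\ge\frac N{32}.$$

The middle inequality follows by treating $p\ge t/2$ and $p<t/2$ separately. Hence $\|\Delta\|_\infty\ge c\sqrt N$. ∎

### B.3 Proof of Corollary 1

For a deterministic non-adaptive learner, the pool determines $\hat Q$. Part (a) therefore follows from Theorems 1 and 2.

For (b), take $\mu_1=\frac34$ and $\mu_2=\dots=\mu_{m+1}=\frac1{4m}$. Then $N=1+m/4\le a_1$, so Theorem 2 gives a pool with $\|M\|_\infty\ge c/\sqrt m$. By (4),

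$$\max_{\|f\|=1}|G|=\|AMA\|_\infty\ge\kappa\|M\|_\infty.\qquad∎$$

### B.4 Proof of Theorem 3

For the current order, let $Q_m$ be the first $m$ indices and $z_m=\mathbf 1_{Q_m}-\frac mn\mathbf 1$. Write $Vb=\sum_jb_j\phi_j\phi_j^T$. We prove by induction on the rounds, for all $0\le m\le n$ at once, that (i) and (ii) hold and that

$$\mathbb Ee^{\langle B,Vz_m\rangle}\le e^{\nu\|B\|_2^2/2}\quad\text{for all }B. \tag{9}$$

Here $\nu$ starts at $n^2$, and each round replaces it by $\nu/4+9$.

For the initial uniform order, (i) is clear. With $\bar b$ the mean entry of $b$,

$$\mathbb E(b^Tz_m)^2=\frac{m(n-m)}{n(n-1)}\sum_j(b_j-\bar b)^2\le\frac mn\|b\|^2.$$

Moreover $|\langle B,Vz_m\rangle|\le n\|B\|_2$, so Hoeffding's lemma gives (9) with $\nu=n^2$.

Now consider one round. We have $\|\xi_j\|^2\le2$ and $\langle\xi_j,\xi_l\rangle\ge0$, so $\|v_t\|\le1$. Put

$$w_s=\frac12\sum_{t\le s}\varepsilon_t\big(\delta_{\pi(2t-1)}-\delta_{\pi(2t)}\big).$$

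Then $\sum_{t\le s}\varepsilon_tv_t=(Vw_s,w_s)$, and $w_s$ is supported on $Q_{2s}$. Fact 1 and its expansion at $\theta=0$ give, conditionally on $\pi$,

$$\mathbb Ew_s=0,\qquad \mathbb E(b^Tw_s)^2\le9\sum_{j\in Q_{2s}}b_j^2,\qquad \mathbb Ee^{\langle B,Vw_s\rangle}\le e^{9\|B\|_2^2/2}.$$

The winners of the first $s$ pairs have indicator $\frac12\mathbf 1_{Q_{2s}}+w_s$ and occupy the first $s$ new positions. The losers have indicator $\frac12\mathbf 1_{Q_{2s}}-w_s$ and occupy the last $s$. With $s=\min\{m,n-m\}$, the new order therefore has

$$z_m'=\pm\tfrac12z_{2s}+w_s,$$

with the plus sign if $m\le n/2$ and the minus sign otherwise.

This identity preserves (i). Since $w_s$ is conditionally centered and $\Pr(j\in Q_{2s})=2s/n$,

$$\mathbb E(b^Tz'_m)^2\le\Big(\frac{36}4+9\Big)\frac{2s}n\|b\|^2\le36\frac mn\|b\|^2,$$

which preserves (ii). Conditioning on $\pi$ also gives (9) with $\nu/4+9$.

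After $\lceil\log_2n\rceil$ rounds, $\nu\le1+12=13$. As $mM=-Vz_m$, this proves (iii). ∎

### B.5 Proof of Theorem 4

We first record three consequences of Theorem 3. For a fixed matrix $B$,

$$\mathbb E\langle B,\Delta\rangle^2\le13\|B\|_2^2, \tag{10}$$

$$\mathbb E\|B\Delta\|_2^2\le36\frac mn\sum_j\|B\phi_j\|^2\|\phi_j\|^2\le36\operatorname{tr}(BSB^T), \tag{11}$$

$$\mathbb E\|B\Delta B^T\|_1\le2\operatorname{tr}(BSB^T). \tag{12}$$

Inequality (10) follows from (iii), and (11) from applying (ii) to each entry. For (12), note that $\Delta=S-S_{\hat Q}$ is a difference of positive semidefinite matrices and that $\mathbb ES_{\hat Q}=S$ by (i). In (11) and (12), $B$ may be rectangular.

#### B.5.1 A Fixed Error Vector

For fixed $g$, put $g_1=\Pi g$ and $g_2=\Pi^\perp g$. Applying (10), (11) and (12) to the three terms of the expansion of $g^T\Delta g$ gives

$$\mathbb E|g^T\Delta g|\le\sqrt{13}\,\|g_1\|^2+12\|g_1\|\sqrt{g_2^TSg_2}+2g_2^TSg_2.$$

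Since $g^T\min\{S,1\}g=\|g_1\|^2+g_2^TSg_2$, we obtain

$$\mathbb E|g^T\Delta g|\le10\,g^T\min\{S,1\}g. \tag{13}$$

#### B.5.2 The Case $\lambda\ge1/m$

Let $R=(S+\gamma I)^{-1}$ and $A_0=\gamma R$. Neither depends on $\hat Q$. The resolvent identity gives $A-A_0=R\Delta A=A\Delta R$. Hence

$$A\Delta A-A_0\Delta A_0=(A-A_0)\Delta A+A_0\Delta(A-A_0)=(A+A_0)\,\Delta R\Delta\,A.$$

Both $A$ and $A_0$ are contractions, and $\Delta R\Delta\succeq0$. The nuclear norm of the right side is therefore at most $2\|R^{1/2}\Delta\|_2^2$. Apply (5) conditionally on $\hat Q$, and then (11):

$$\mathbb E\big|f^T(A\Delta A-A_0\Delta A_0)f\big|\le72\sigma^2\operatorname{tr}(RS)=72\sigma^2D(\lambda).$$

For the remaining term, condition on $f$ and apply (13) to $g=A_0f$. Since $A_0$ is a function of $S$ with eigenvalues in $[0,1]$,

$$\mathbb E|f^TA_0\Delta A_0f|\le10\,\mathbb E\big[f^T\min\{S,1\}f\big].$$

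By (4), this proves (2) for $\lambda\ge1/m$.

#### B.5.3 The Case $\lambda<1/m$

Let $A_1=(S_{\hat Q}+I)^{-1}$ and $R_1=(S+I)^{-1}$. Since $\gamma<1$, we have $\gamma/(x+\gamma)\le1/(x+1)$ for all $x\ge0$, and so $A^2\preceq A_1^2$. By (4) and (5),

$$m\,\mathbb E|G|\le\sigma^2\,\mathbb E\big[\operatorname{tr}(S_{\hat Q}A_1^2)+\operatorname{tr}(SA_1^2)\big].$$

The matrix $S_{\hat Q}A_1^2$ is dominated both by $I$ and by $S_{\hat Q}$. Its trace is therefore at most $k+\operatorname{tr}(\Pi^\perp S_{\hat Q})$, which has expectation $N$.

For the second trace, use $A_1=R_1+R_1\Delta A_1$ and $\|A_1\|_\infty\le1$:

$$\operatorname{tr}(SA_1^2)=\|S^{1/2}A_1\|_2^2\le2\operatorname{tr}(SR_1^2)+2\|S^{1/2}R_1\Delta\|_2^2.$$

By (11), the expectation is at most $2\operatorname{tr}(SR_1^2)+72\operatorname{tr}(S^2R_1^2)\le74N$. Thus $m\,\mathbb E|G|\le75\sigma^2N$.

The inequalities $\frac a{a+1}\le\min\{1,a\}\le\frac{2a}{a+1}$ give $D(1/m)\le N\le2D(1/m)$. This proves (2) for $\lambda<1/m$.

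In both cases (3) follows from (2), because $\mathbb E[f^T\min\{S,1\}f]\le\sigma^2N$ and $D(\max\{\lambda,1/m\})\le N$. ∎

### B.6 Proof of Corollary 2

Use (2) with $\sigma=\|f\|$. The first term is at most $C\|f\|^2/m$. For the second, $D(\max\{\lambda,1/m\})\le\operatorname{tr}\Sigma/\lambda\le1/\lambda$. ∎

### B.7 Proof of Theorem 5

Let $f=\sigma\sqrt d\,e_i$ with $i$ uniform on $\{1,\dots,d\}$. This is a $\sigma$-prior. On a pool with $v_i=e_i$, both $A$ and $\Delta$ are diagonal. By (4), for every $i$ and every $\hat Q$,

$$m|G|\ge\kappa\sigma^2d\,|t_i-p_i|. \tag{14}$$

**(a)** On Pool I we have $|t_i-p_i|\ge t_i$, however $\hat Q$ is chosen. Averaging (14) over $i$ gives the claim.

**(b)** Take rational masses $t_i\in[a_i/4,a_i/2]$ and let the pool size tend to infinity. Under uniform sampling, $p_i$ converges in distribution to a binomial variable with mean $t_i$ and variance $v\ge a_i/8$. Its centered version $X$ satisfies $\mathbb EX^4\le v+3v^2$. By Hölder's inequality,

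$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac12\min\{v,\sqrt v\}.$$

Since $0\le p_i\le m$, the expectations converge too. Averaging (14) gives the lower bound.

For the upper bound, uniform sampling satisfies (i) and (ii) by Section B.4, and hence (11) and (12). Therefore

$$\mathbb E\|\Delta\|_1\le2\sum_{i\le k}\mathbb E\|e_i^T\Delta\|+\mathbb E\|\Pi^\perp\Delta\Pi^\perp\|_1\le12\sum_{i\le k}\sqrt{a_i}+2T\le12U.$$

Now apply Theorem 1 conditionally on $\hat Q$. ∎

### B.8 Proof of Theorem 6

Let $r=\#\{i:a_i\ge i\}\le k$. Let $\Pi_1$ project onto $e_1,\dots,e_r$, and put $\Pi_2=\Pi-\Pi_1$. Then

$$\Psi=\sum_{i\le r}\sqrt i+\sum_{r<i\le k}\sqrt{a_i}+T,\qquad \Phi^2=\sum_{i\le r}i+\sum_{i>r}a_i.$$

Applying (10) to each entry gives $\mathbb E\|\Pi_1\Delta\Pi_1\|_2^2\le13r^2$.

**Nuclear norm.** Splitting $\Delta$ into blocks,

$$\|\Delta\|_1\le\|\Pi_1\Delta\Pi_1\|_1+2\|\Pi_2\Delta\|_1+2\|\Pi^\perp\Delta\Pi_1\|_1+\|\Pi^\perp\Delta\Pi^\perp\|_1.$$

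The first and third matrices have rank at most $r$, so their nuclear norms are at most $\sqrt r$ times their Frobenius norms. The nuclear norm of the second is at most the sum of its row norms. By (11) and (12),

$$\mathbb E\|\Delta\|_1\le\sqrt{13}\,r^{3/2}+12\sum_{r<i\le k}\sqrt{a_i}+12\sqrt{rT}+2T\le C\Psi.$$

The last step uses $2\sqrt{rT}\le r+T$ and $\sum_{i\le r}\sqrt i\ge\frac23r^{3/2}$.

**Frobenius norm.** By (11),

$$\mathbb E\|\Delta\|_2^2\le\mathbb E\|\Pi_1\Delta\Pi_1\|_2^2+2\,\mathbb E\|(I-\Pi_1)\Delta\|_2^2\le13r^2+72\sum_{i>r}a_i\le C\Phi^2.$$

**Spectral norm.** We have $\|\Delta\|_\infty\le\|\Pi\Delta\Pi\|_\infty+2\|\Pi^\perp\Delta\|_2$. By (11), the second term has expectation at most $12\sqrt T$. The first term vanishes if $k=0$. Otherwise, apply (iii) to multiples of $xx^T$ for each $x$ in the set of Fact 3. The maximal inequality for subgaussian variables gives

$$\mathbb E\|\Pi\Delta\Pi\|_\infty\le2\sqrt{26\log(2\cdot9^k)}\le C\sqrt k.$$

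Hence $\mathbb E\|\Delta\|_\infty\le C\sqrt N$. ∎

### B.9 Proof of Theorem 7

Let $h_0$ be the model trained on the whole pool, with residuals $\rho_j=h_0(x_j)-y_j$. Comparison with the zero function gives

$$\frac1n\sum_j\rho_j^2+\lambda\|h_0\|^2\le f_{\max}^2.$$

In particular $h_0\in H$.

Put $w=\sum_jz_j\rho_j\phi_j$ and $v=h-h_0$. The normal equations of the two models are

$$\sum_{j\in\hat Q}(\rho_j+v^T\phi_j)\phi_j+\gamma h=0,\qquad \frac mn\sum_j\rho_j\phi_j+\gamma h_0=0.$$

Subtracting gives $(S_{\hat Q}+\gamma I)v=-w$, so $\|v\|\le\|w\|/\gamma$. Applying (ii) to each coordinate gives $\mathbb E\|w\|^2\le36mf_{\max}^2=36\gamma\Lambda^2$.

Expanding the squared loss,

$$mG=-\sum_jz_j\rho_j^2-2v^Tw+v^T\Delta v.$$

Both $S$ and $S_{\hat Q}$ lie between $0$ and $mI$, so $\|\Delta\|_\infty\le m$. The last two terms therefore have expected absolute value at most

$$\Big(\frac2\gamma+\frac m{\gamma^2}\Big)\mathbb E\|w\|^2\le36\Big(2+\frac1\lambda\Big)\Lambda^2.$$

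For the first term, let $\tilde f\in H$ attain $\eta$. Put $g=h_0-\tilde f$ and $\zeta_j=\tilde f(x_j)-y_j$. Then $\|g\|\le2\Lambda$, and $|\zeta_j|\le\eta\le f_{\max}$ because $0\in H$. Moreover,

$$\rho_j^2=(g^T\phi_j)^2+\zeta_j(2\rho_j-\zeta_j).$$

Neither $g$ nor $\zeta$ nor $\rho$ depends on $\hat Q$. Applying (10) to the first summand and (ii) to the second gives

$$\mathbb E\Big|\sum_jz_j\rho_j^2\Big|\le4\sqrt{13}\,\Lambda^2+6\sqrt m\,\eta\,(2f_{\max}+\eta)\le4\sqrt{13}\,\Lambda^2+18\sqrt m\,\eta f_{\max}.$$

Adding the two estimates and dividing by $m$ proves the theorem. ∎
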